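# Silent Escapes: A Small-Noise Limit on Grid Reliability under Frequency Feedback, and When iDroop Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long inverters with noisy frequency measurements can keep a grid safe without altering its steady state. We consider lossless networks with nonlinear power flows, driven by white disturbances and measurement errors of small intensity $\epsilon$. Safety is specified by line and frequency limits, or by an energy level up to the critical one. Each bus has an explicit noise temperature $T_i$.

We prove that no causal controller, even a centralized nonlinear one, can hold the steady state and stay safe for a time $e^{\alpha/\epsilon}$ with $\alpha>h/\min_iT_i$, where $h$ is the energy barrier. When the temperatures are equal, the decentralized iDroop controller approaches this exponent as its filter is slowed, for every topology, inertia distribution and droop curve. When they differ by a ratio $\kappa$, iDroop is within a factor $(1+\kappa)/2$ of the optimal exponent. For two areas joined by a weak line, we find the optimal exponent to leading order without equal temperatures, under a positivity condition on the gains. A retuned iDroop attains it.

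## I. Introduction

An inverter can emulate almost any dynamics, but it has to act on a noisy measurement. Mallada [1] showed that this makes virtual inertia amplify noise without bound, while static droop ties noise performance to the economic dispatch. He proposed iDroop, a first order controller whose steady state and high frequency gains can be chosen separately. This raises a basic question. Given the sensors and the steady state, what is the best dynamic performance that any controller can deliver, and how close is iDroop to it?

Jiang, Pates and Mallada [2], [3] computed the $\mathcal H_2$ norm of iDroop on linearized networks with homogeneous or proportional parameters, and optimized it within the iDroop family. Optimal controllers and performance limits are also known for other linear grid models [4], [5]. However, a limit violation or a loss of stability is a large and rare excursion, which a linearization does not describe. Such events have been studied for fixed dynamics, where the logarithm of the time to failure is given by the energy function [6], [7]. Controlled escape problems lead to differential games under state feedback [8]. With partial observations, related games have an infinite dimensional state [9].

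This paper treats the escape problem for the nonlinear swing equations over all causal controllers that use noisy frequency measurements. The key fact is that some failures are *silent*: the measurement errors cancel the frequency deviation on the way to the boundary, so no controller reacts. This gives an upper bound on the exponent of the time to failure for every controller (Theorems 1 and 2).

We then show that iDroop, with one local choice of gain and a slow filter, meets this bound whenever the bus noise temperatures are equal (Theorem 4). That condition is implied by the assumptions of [1]–[3], and it places no restriction on inertias, droop curves or topology. For unequal temperatures we bound the optimality gap. For weakly tied areas we close it under a positivity condition (Theorem 5). All results concern the small-noise exponent and lossless networks.

Several ingredients come from earlier work. The gain that we use appears in [2], [3], and in the feedback cooling of a single linear particle [10]. Bounding the action of an uncontrolled oscillator chain by its extreme temperatures is due to Rey-Bellet and Thomas [11]. Our silent action is a version of the past energy function of nonlinear balancing [12]. Perturbing a plant while leaving its measurements unchanged is the idea behind covert attacks [13]. To our knowledge, the converse over all controllers and its attainment by a decentralized one are new.

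*Paper Organization:* Section II presents the model. Section III defines the performance metric and derives the limit that applies to all controllers. Section IV proves the optimality results for iDroop. Section V evaluates them on the parameters of [1], and Section VI concludes.

## II. Network Model

### A. Generators and Loads

Consider a connected graph with $n\ge2$ buses, line set $E$ and susceptances $b_{ij}>0$. Writing $\theta_{ij}=\theta_i-\theta_j$, the swing equations are

$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=p_i^{in}+q_i-d_i\omega_i-\sum_{j:\,ij\in E}b_{ij}\sin\theta_{ij}+\sqrt\epsilon\,\sigma_i\dot B^1_i .$$

Here $M_i>0$ is the inertia, $d_i>0$ lumps damping and generator droop, and $q_i$ is the inverter power.

### B. Inverters

The measured frequencies are $y_i=\omega_i+\sqrt\epsilon\,\eta_i\dot B_i^2$. The process $B=(B^1,B^2)$ is a standard Brownian motion in $\mathbb R^{2n}$, and $\sigma_i,\eta_i>0$.

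The desired steady state is prescribed by droop curves $\phi_i$, assumed nondecreasing and Lipschitz. Linear curves $\phi_i(\omega)=\omega/R_i^r$ give the optimal dispatch of [1], and deadbands are also allowed. The synchronous frequency $\omega_0^*$ solves $\sum_i(p_i^{in}-d_i\omega_0^*-\phi_i(\omega_0^*))=0$, and $q_i^*=-\phi_i(\omega_0^*)$. We assume that the resulting power flow has a solution $\theta^*$ with $|\theta_{ij}^*|<\pi/2$ on every line.

### C. Network Dynamics

From now on all variables are deviations from this steady state, so $\phi_i(0)=0$. Angles are projected onto $\mathbf 1^\perp$ by the orthogonal projection $\Pi$, and the state is $x=(\theta,\omega)$. The energy function is

$$H(x)=\tfrac12\omega^TM\omega+U(\theta),\qquad U(\theta)=\sum_{ij\in E}b_{ij}\big[\cos\theta^*_{ij}-\cos(\theta^*_{ij}+\theta_{ij})-\theta_{ij}\sin\theta^*_{ij}\big].$$

The gradient $\nabla U$ is bounded and Lipschitz, $\nabla U(0)=0$, and $\nabla^2U(0)$ is positive definite on $\mathbf 1^\perp$.

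Bus parameters without an index denote diagonal matrices, and $D=\operatorname{diag}(d_i)$. With $Q=\int q$, $Y=\int y$ and $x(0)=0$, the system is

$$\begin{aligned}\mathrm d\theta&=\Pi\omega\,\mathrm dt,\\ M\,\mathrm d\omega&=-(D\omega+\nabla U(\theta))\,\mathrm dt+\mathrm dQ+\sqrt\epsilon\,\sigma\,\mathrm dB^1,\\ \mathrm dY&=\omega\,\mathrm dt+\sqrt\epsilon\,\eta\,\mathrm dB^2.\end{aligned}\tag{1}$$

A *controller* is any measurable causal map from $Y$ and an independent random seed $\zeta$ to a continuous path $Q$, such that the closed loop is well posed. By this we mean that (1) has a solution adapted to the filtration $\mathcal F_t$ of $(\zeta,B)$, and that all weak solutions on a finite horizon give $(\zeta,B,x)$ the same law.

A controller may be centralized and nonlinear, may use unlimited power, and may depend on $\epsilon$ and on all network data. Droop, iDroop and virtual inertia with any derivative filter are included. Throughout, $c$ and $C$ are positive constants that may change from line to line.

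## III. Steady State and Dynamic Performance

### A. Performance Metric

A *safe set* is a compact neighborhood $S$ of the origin such that:

- **(S1)** The origin is the only critical point of $H$ in the interior of $S$.
- **(S2)** The *barrier* $h:=\min_{\partial S}H$ is positive, and the closure of $\Omega:=\{x\in S:H(x)<h\}$ meets $\partial S$.

This covers the two standard specifications.

*Operating limits:* Let $S$ be any compact neighborhood of the origin on which $|\theta^*_{ij}+\theta_{ij}|\le\pi/2$ for every line. In this region $H$ is convex, and it is strictly convex in the interior. This gives (S1) and $h>0$. The segment from the origin to a minimizer on $\partial S$ has $H<h$ except at its end, which gives (S2).

*Transient stability:* Let $S$ be the closure of a bounded component of $\{H<h\}$ whose only critical point is the origin. The level $h$ may equal the critical energy, in which case $S$ is the classical estimate of the region of attraction.

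Let $t_\epsilon=e^{\alpha/\epsilon}$ and define the event

$$\mathcal E(\alpha,r)=\Big\{x(t)\in S\ \text{ for all } t\le t_\epsilon,\quad \frac1{t_\epsilon}\int_0^{t_\epsilon}|x|\,\mathrm dt\le r\Big\}.$$

A family of controllers, one for each $\epsilon$, *achieves* $\alpha>0$ if $\mathbb P(\mathcal E(\alpha,r))\to1$ as $\epsilon\to0$, for every $r>0$. Our metric is

$$\textbf{Reliability:}\qquad\mathcal R(S)=\sup\{\alpha:\ \text{some family achieves }\alpha\}.$$

The second condition in $\mathcal E$ is the steady state requirement. Without it, a controller could enlarge the barrier by changing the dispatch. Since it only constrains a time average, it allows arbitrarily strong emergency actions of short total duration.

### B. A Limit for All Controllers

A *path* is a curve $\xi=(\theta,\omega)$ on a finite interval with $\dot\theta=\Pi\omega$ and $\dot\omega\in L^2$. Along a path we set $F=M\dot\omega+\nabla U(\theta)$, so that $\dot H=\omega^TF$. We use two actions:

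$$A_s(\xi)=\int\sum_i\Big[\frac{(F_i+d_i\omega_i)^2}{2\sigma_i^2}+\frac{\omega_i^2}{2\eta_i^2}\Big]\mathrm dt,\qquad A_\nu(\xi)=\int\sum_i\frac{(F_i+(d_i+\nu_i)\omega_i)^2}{2(\sigma_i^2+\nu_i^2\eta_i^2)}\,\mathrm dt .$$

The *silent action* $A_s$ is the noise energy needed to produce $\xi$ with $q=0$ and $y=0$. The action $A_\nu$ is the least noise energy that produces $\xi$ under the feedback $q=-\nu y$. Let $W$ and $V_\nu$ be the infima of $A_s$ and $A_\nu$ over paths from the origin to $\partial S$.

**Lemma 1 (End Points).** Let $A$ be either action and let $\ell_0>0$. There is $C$ such that the end points of any path of duration at least $\ell_0$ can be moved by $e_0$ and $e_1$ while increasing $\sqrt A$ by at most $C(|e_0|+|e_1|)$.

*Proof:* Add $(\Pi\vartheta,\dot\vartheta)$ to the path, where $\vartheta$ is the $C^1$ function that is cubic on the first and last $\ell_0/2$ time units, vanishes in between, and has the required end values. Since $\nabla U$ is Lipschitz, $(F,\omega)$ changes in $L^2$ by at most $C(|e_0|+|e_1|)$. The claim follows because $\sqrt A$ is the $L^2$ norm of a linear function of $(F,\omega)$. ∎

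**Theorem 1 (Silent Escape).** For every $\alpha>W$ there are $r,c,\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and every controller,

$$\mathbb P(\mathcal E(\alpha,r))\le\exp(-e^{c/\epsilon}).$$

In particular, $\mathcal R(S)\le W$.

*Proof:* By Lemma 1 there is a path $\xi=(\xi_\theta,\xi_\omega)$ on some interval $[0,\ell]$ with $\xi(0)=0$, $\xi(\ell)\notin S$ and $A_s(\xi)<\alpha$. Fix $A_s(\xi)<\alpha_1<\alpha_2<\alpha$. Choose $s\in(0,\ell)$ such that $\operatorname{dist}(\xi(t),S)>s$ on $[\ell-s,\ell]$.

Divide time into windows of length $\ell$. Call a window *calm* if the integral of $|x|$ over it is at most $r_1$, where $r_1<s^2$ is fixed below. Conditionally on the past at the start of window $k$, let $\pi_k$ be the probability that it is calm. Let $p_k$ be the conditional probability that $x$ is outside $S$ at some time in it.

**One window.** Shift $\xi$ to window $k$ and extend it by zero to earlier times. Define the adapted process $w=(w^1,w^2)$ by

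$$\sigma w^1=M\dot\xi_\omega+D\xi_\omega+\nabla U(\theta+\xi_\theta)-\nabla U(\theta),\qquad \eta w^2=-\xi_\omega .$$

Set $\tilde x=x+\xi$ and $\tilde B=B+\epsilon^{-1/2}\int w\,\mathrm dt$. Substitution shows that, up to the end of the window, $\tilde x$ solves (1) with noise $\tilde B$ and *the same* $Y$ and $Q$. Hence it solves the closed loop of the same controller.

Since $\nabla U$ is bounded, $\int|w|^2\le C_1$ for a deterministic constant $C_1$. By Girsanov's theorem [14, Sec. 3.5], $\tilde B$ is an $\mathcal F_t$-Brownian motion under the probability with density

$$Z=\exp\Big(-\frac1{\sqrt\epsilon}\int w^T\mathrm dB-\frac1{2\epsilon}\int|w|^2\mathrm dt\Big).$$

If the window is calm, then $|x|<s$ at some time in its last $s$ units, and $\tilde x\notin S$ at that time. Uniqueness in law, together with $\tilde B=B$ before the window, therefore gives

$$p_k\ge\mathbb E\big[Z\,\mathbf 1_{\rm calm}\mid\mathcal F_{(k-1)\ell}\big].$$

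The process $w$ differs from its value at $\theta=0$ by at most $C\min(1,|x|)$. On a calm window this difference has squared $L^2$ norm at most $Cr_1$. We can thus fix $r_1$ so that $\frac12\int|w|^2\le\alpha_1$ on calm windows. By Chebyshev's inequality, $|\int w^T\mathrm dB|\le2\sqrt{C_1}$ except with conditional probability at most $1/4$. Hence, for small $\epsilon$ and every controller,

$$p_k\ge e^{-\alpha_2/\epsilon}\big(\pi_k-\tfrac14\big).\tag{2}$$

**Many windows.** Let $J=\lfloor t_\epsilon/\ell\rfloor$ and $r=r_1/(8\ell)$. On $\mathcal E(\alpha,r)$, at least $3J/4$ of the first $J$ windows are calm. By Azuma's inequality, the number of calm windows exceeds $\sum_k\pi_k$ by $J/4$ or more with probability at most $e^{-J/32}$. On the rest of $\mathcal E(\alpha,r)$ we have $\sum_k\pi_k\ge J/2$, so (2) gives $\sum_kp_k\ge Je^{-\alpha_2/\epsilon}/4$.

Let $I_k$ indicate that $x$ stays in $S$ during window $k$. Since $(1-p)e^p\le1$, the product $\prod_kI_ke^{p_k}$ is a supermartingale with mean at most one. Markov's inequality yields

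$$\mathbb P(\mathcal E(\alpha,r))\le e^{-J/32}+\exp\big(-Je^{-\alpha_2/\epsilon}/4\big).$$

This proves the claim for any $c<\alpha-\alpha_2$. ∎

To make the bound explicit, define for each bus

$$\gamma_i^\star=\sqrt{d_i^2+\sigma_i^2/\eta_i^2},\qquad \nu_i^\star=\gamma_i^\star-d_i,\qquad T_i=\eta_i^2\nu_i^\star=\frac{\sigma_i^2}{\gamma_i^\star+d_i}.\tag{3}$$

We call $T_i$ the *noise temperature* of bus $i$, and we write $\kappa=T_{\max}/T_{\min}$. Note that $\sigma_i^2+(\nu_i^\star\eta_i)^2=2\gamma_i^\star T_i$.

Let $a_i^\pm=(F_i\pm\gamma_i^\star\omega_i)/(2\sqrt{\gamma_i^\star})$ and $\chi_i=\nu_i^\star/(\gamma_i^\star+d_i)\in(0,1)$. Expanding the squares gives

$$\dot H=|a^+|^2-|a^-|^2,\qquad A_{\nu^\star}=\int\sum_i\frac{(a_i^+)^2}{T_i},\qquad A_s=A_{\nu^\star}+\int\sum_i\frac{\chi_i(a_i^-)^2}{T_i}.\tag{4}$$

**Theorem 2 (Reliability Limit).** For every safe set, $\mathcal R(S)\le W\le h/T_{\min}$.

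*Proof:* Consider the *damped flow* $\dot\theta=\Pi\omega$, $M\dot\omega=-\gamma^\star\omega-\nabla U(\theta)$. For $x=(\theta,\omega)$ put $\check x=(\theta,-\omega)$. If the flow from $\check x$ converges to the origin, define along it

$$E_i(x)=\int_0^\infty\gamma_i^\star\omega_i(t)^2\mathrm dt,\qquad G(x)=\sum_i\frac{E_i(x)}{T_i}.$$

Energy balance gives $\sum_iE_i(x)=H(x)$.

Reverse both time and the sign of $\omega$ in this trajectory. This gives arbitrarily long paths that start arbitrarily near the origin and end at $x$. They satisfy $F=\gamma^\star\omega$, that is, $a^-=0$. By (4), their silent action is at most $G(x)$. Lemma 1 then gives

$$\sqrt W\le\sqrt{G(x)}+C\operatorname{dist}(x,\partial S),\tag{5}$$

with $C$ independent of $x$.

Now let $x\in\Omega$. Since $H<h$ on the segment from $x$ to $\check x$, that segment avoids $\partial S$, so $\check x\in\Omega$. The damped flow decreases $H$, so from $\check x$ it stays in a compact subset of the interior of $S$. By LaSalle's principle and (S1), it converges to the origin. Thus $G(x)\le h/T_{\min}$. By (S2) we can let $x$ approach $\partial S$ in (5). ∎

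### C. The Cost of Static Droop

**Corollary 1 (Droop Control).** The controller $q_i=-\rho_iy_i$, with $\rho_i=1/R_i^r$, achieves no exponent above $h/\min_iT_i^{DC}$, where

$$T_i^{DC}=\frac{\sigma_i^2+\rho_i^2\eta_i^2}{2(d_i+\rho_i)}=T_i+\frac{\eta_i^2(\rho_i-\nu_i^\star)^2}{2(d_i+\rho_i)}.$$

*Proof:* The closed loop has the law of (1) with $Q=0$, damping $d_i+\rho_i$ and squared disturbance level $\sigma_i^2+\rho_i^2\eta_i^2$. That system does not use its sensors, so Theorem 2 applies with any sensor noise. As the sensor noise tends to infinity, its temperatures tend to $T_i^{DC}$. ∎

Static droop therefore runs hotter than $T_i$ unless the economic gain happens to equal $\nu_i^\star$. We next show that iDroop removes this excess.

## IV. Optimality of iDroop

We write the controller in a form that allows general droop curves:

$$\textbf{iDroop:}\qquad q_i=-\nu_i(y_i-v_i)-\phi_i(v_i),\qquad\dot v_i=\delta(y_i-v_i),\qquad v_i(0)=0.\tag{6}$$

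For linear curves this is the law $\dot q_i=\delta(-y_i/R_i^r-q_i)-\nu_i\dot y_i$ of [1]. The equations have the same form in the original variables, so they need no knowledge of the load.

Let $\mathcal R_{iD}^\nu(S)$ be the supremum of the exponents that (6) achieves for all sufficiently small fixed $\delta>0$. We assume throughout that $\gamma_i:=d_i+\nu_i>0$.

### A. Stability Analysis

Replacing $\sqrt\epsilon\dot B$ by a deterministic input $w=(w^1,w^2)$, the closed loop is

$$\dot\theta=\Pi\omega,\qquad M\dot\omega=-\gamma\omega-\nabla U(\theta)+z(v)+f,\qquad\dot v=\delta(\omega+\eta w^2-v).\tag{7}$$

Here $z(v)=\nu v-\phi(v)$ and $f=\sigma w^1-\nu\eta w^2$.

**Lemma 2 (Uniform Dissipation).** Let $K$ be a compact subset of the interior of $S$. There are a smooth function $\Phi$, a linear map $\psi$ and an inner product norm $\|\cdot\|$ such that

$$\Psi(x,v)=\Phi(x)+\delta^{-1}\|v-\delta\psi(x)\|^2$$

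satisfies $\dot\Psi\le-c(|x|^2+|v|^2)+C|w|^2$ along (7), whenever $x\in K$ and $\delta$ is small. None of $\Phi,\psi,\|\cdot\|,c,C$ depends on $\delta$.

*Proof:* We add the usual cross term to the energy (see, e.g., [15]) and set $\Phi=H+c_1\nabla U^TM\omega$. Along any path, with $e=F+\gamma\omega$,

$$\dot\Phi=-\omega^T\gamma\omega+\omega^Te+c_1\big[\omega^T\nabla^2U\,M\omega-\nabla U^T\gamma\omega-|\nabla U|^2+\nabla U^Te\big].$$

For small $c_1$ this is at most $-c(|\omega|^2+|\nabla U|^2)+C|e|^2$. The origin is a nondegenerate critical point of $H$. Hence, on any compact set with no other critical point,

$$\dot\Phi\le-c|x|^2+C|F+\gamma\omega|^2.\tag{8}$$

Along (7), the last term is at most $C(|v|^2+|w|^2)$.

Next, let $\Gamma=\sum_i\gamma_i$ and $\psi(x)=\theta-\mathbf 1\mathbf 1^T(\gamma\theta+M\omega)/\Gamma$. Since $\mathbf 1^T\nabla U=0$, we have $\dot\psi=\omega-\mathbf 1\mathbf 1^T(z+f)/\Gamma$. Therefore

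$$\frac{\mathrm d}{\mathrm dt}(v-\delta\psi)=\delta\big(\Lambda(v)+\eta w^2+\mathbf 1\mathbf 1^Tf/\Gamma\big),\qquad\Lambda(v):=-v+\mathbf 1\mathbf 1^Tz(v)/\Gamma .$$

Let a bar denote the mean of a vector. We have $\Pi\Lambda(v)=-\Pi v$. Since $z$ is Lipschitz and $\bar v\,\phi_i(\bar v)\ge0$,

$$\bar v\,\overline{\Lambda(v)}\le-\frac{\sum_id_i}{\Gamma}\,\bar v^2+C|\bar v||\Pi v|.$$

So for large $\mu$, the inner product of $\|v\|_0^2=\bar v^2+\mu|\Pi v|^2$ satisfies $\langle v,\Lambda(v)\rangle_0\le-c|v|^2$. Young's inequality gives

$$\frac{\mathrm d}{\mathrm dt}\,\delta^{-1}\|v-\delta\psi\|_0^2\le-c|v|^2+C(\delta^2|x|^2+|w|^2).$$

Add a large multiple of this inequality to (8), and then take $\delta$ small. ∎

**Theorem 3 (iDroop Reliability).** If all $d_i+\nu_i>0$, then $\mathcal R_{iD}^\nu(S)\ge V_\nu$ for every safe set.

*Proof:* Fix $0<\alpha<\alpha_1<V_\nu$. Let $r_0=\operatorname{dist}(0,\partial S)$. For $\Delta\le r_0/8$, let $K_\Delta=\{x\in S:\operatorname{dist}(x,\partial S)\ge\Delta\}$, and apply Lemma 2 on $K_\Delta$. Let $\mathcal B$ be the ball $|(x,v)|\le\delta$. Constants written $C_\Delta$ may depend on $\Delta$ but not on $\delta$.

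**Inputs of small energy are safe.** Consider a solution of (7) that starts in $\mathcal B$ and has $\frac12\int|w|^2\le\alpha_1$. Let $t_1$ be the first time at which $\operatorname{dist}(x,\partial S)=2\Delta$. The function $\Phi$ is bounded on $S$, and $\Psi$ is bounded on $\mathcal B$ uniformly in $\delta$. So Lemma 2 gives

$$\int_0^{t_1}(|x|^2+|v|^2)\,\mathrm dt\le C_\Delta,\qquad\sup_{t\le t_1}|v(t)|\le C_\Delta\sqrt\delta.\tag{9}$$

Suppose that $t_1<\infty$. By (9) there is $t_0\in[0,t_1]$ with $t_1-t_0\le\delta^{-1/2}$ and $|x(t_0)|\le C_\Delta\delta^{1/4}$. (If $t_1\le\delta^{-1/2}$, take $t_0=0$.)

On $[t_0,t_1]$ we have $F+\gamma\omega=f+z$, and the $L^2$ norm of $z$ is at most $C_\Delta\delta^{1/4}$. Also $f_i^2\le(\sigma_i^2+\nu_i^2\eta_i^2)\big((w_i^1)^2+(w_i^2)^2\big)$. Hence this piece of the trajectory satisfies

$$\sqrt{A_\nu}\le\sqrt{\alpha_1}+C_\Delta\delta^{1/4}.$$

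For small $\delta$, the piece has action at most $V_\nu$ and covers a distance of at least $r_0/2$. In $S$ we have $|\dot x|\le C(1+|F+\gamma\omega|)$, so its duration is at least some $\ell_0$ independent of $\Delta$ and $\delta$. Moving its end points to the origin and to $\partial S$ by Lemma 1, we obtain

$$\sqrt{V_\nu}\le\sqrt{\alpha_1}+C\Delta+C_\Delta\delta^{1/4}.$$

This is false if we choose first $\Delta$ and then $\delta$ small enough. Fix such values. Then $t_1=\infty$.

**Cycles.** We now use a cycle argument in the manner of Freidlin and Wentzell [16]. By (9) there is $t_*$ such that every solution above enters $\frac12\mathcal B$ at some time in $[1,t_*]$. Let $\mathcal C$ be the set of functions $\int_0^\cdot w$ on $[0,t_*]$ with $\frac12\int|w|^2\le\alpha_1$.

The closed loop has Lipschitz drift and additive noise. By Gronwall's inequality, there is $r_2>0$ with the following property. If $\sqrt\epsilon B$ is within uniform distance $r_2$ of $\mathcal C$, then from any point of $\mathcal B$ the process keeps $x\in K_\Delta$ on $[0,t_*]$ and visits $\mathcal B$ during $[1,t_*]$.

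Schilder's theorem [17, Thm. 5.2.3] states that every closed set $\mathcal A$ of continuous functions satisfies

$$\limsup_{\epsilon\to0}\ \epsilon\log\mathbb P(\sqrt\epsilon B\in\mathcal A)\le-\inf\Big\{\tfrac12\textstyle\int|w|^2:\int_0^\cdot w\in\mathcal A\Big\}.$$

So a cycle from $\mathcal B$ back to $\mathcal B$ fails with probability at most $e^{-(\alpha_1-o(1))/\epsilon}$. Each cycle lasts at least one time unit. If $\tau$ is the exit time of $x$ from $K_\Delta$, the strong Markov property gives

$$\mathbb P(\tau\le t_\epsilon)\le(t_\epsilon+1)\,e^{-(\alpha_1-o(1))/\epsilon}\to0.$$

**Steady state.** For $x\in K_\Delta$, the function $\Psi$ is bounded below and has bounded Hessian. Itô's formula and Lemma 2 give

$$\mathbb E\int_0^{t_\epsilon\wedge\tau}|x|^2\mathrm dt\le C(1+\epsilon t_\epsilon),$$

with $C$ independent of $\epsilon$. Hence the time average of $|x|$ tends to zero in probability, and $\alpha$ is achieved. ∎

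### B. Optimality of Local Tuning

We can now state the main result. Write $\mathcal R_{iD}$ for the reliability of iDroop with the gains $\nu_i^\star$ of (3), each of which depends only on the data of its own bus.

**Theorem 4 (iDroop Optimality).** For every network and droop curves as in Section II, and every safe set $S$, the following hold.

(a) We have $h/T_{\max}\le\mathcal R_{iD}(S)\le\mathcal R(S)\le h/T_{\min}$. In particular, if all buses have the same temperature $T$, then

$$\boxed{\ \mathcal R(S)=\mathcal R_{iD}(S)=h/T.\ }$$

(b) For arbitrary temperatures, $\mathcal R(S)\le\frac{1+\kappa}2\,\mathcal R_{iD}(S)$.

(c) If the origin is the only critical point of $H$ in $\overline\Omega$, then $\mathcal R(S)\le\big(1+C(\kappa-1)^2\big)\mathcal R_{iD}(S)$. The constant $C$ depends only on $M$, $U$, $\gamma^\star$ and $S$.

*Proof:* Write $V=V_{\nu^\star}$ and $\gamma=\gamma^\star$. Theorems 2 and 3 give

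$$V\le\mathcal R_{iD}\le\mathcal R\le W\le h/T_{\min}.$$

By (4), any path from the origin to $\partial S$ satisfies

$$h+\int|a^-|^2\le\int|a^+|^2\le T_{\max}A_{\nu^\star}.\tag{10}$$

Thus $V\ge h/T_{\max}$, which proves (a).

By (4) and (10), the same path has $A_s\le A_{\nu^\star}+(T_{\max}A_{\nu^\star}-h)/T_{\min}$. Taking infima,

$$W\le(1+\kappa)V-h/T_{\min}\le(1+\kappa)V-W,$$

which proves (b).

For (c), the set $\overline\Omega$ is invariant under $x\mapsto\check x$ and under the forward damped flow. By LaSalle's principle it lies in the basin of attraction of the origin, which is open. On $\partial\Omega$ we have $H=h$ and $\nabla H\ne0$, so $\{H\le h\}$ coincides with $\overline\Omega$ near $\overline\Omega$. We can therefore choose a compact neighborhood $\mathcal N$ of $\overline\Omega$ on which the functions $E_i$ are defined and for which $h':=\min_{\partial\mathcal N}H>h$.

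If $\kappa\ge h'/h$, then (c) follows from (b). Otherwise $T_{\max}V\le\kappa h<h'$. By (10), paths that nearly attain $V$ have $\int|a^+|^2<h'$, so by (4) they stay in $\mathcal N$. By (8), they also satisfy $\int|x|^2\le C$.

The origin is exponentially stable for the damped flow. On compact subsets of its basin, the flow is thus bounded by $C|x|e^{-ct}$, and its derivative is bounded. Hence each $E_i$ is $C^1$, with $|\nabla E_i(x)|\le C|x|$ on $\mathcal N$. Put $\mu_i=M_i^{-1}\partial G/\partial\omega_i$. Since $\sum_jE_j=H$,

$$\Big|\mu_i-\frac{\omega_i}{T_i}\Big|=\frac1{M_i}\Big|\sum_j\Big(\frac1{T_j}-\frac1{T_i}\Big)\frac{\partial E_j}{\partial\omega_i}\Big|\le\frac{C(\kappa-1)|x|}{T_{\max}}.$$

By its definition, $E_i$ has derivative $\gamma_i\omega_i^2$ along the vector field given by $a^-=0$. A general path obeys $M\dot\omega=\gamma\omega-\nabla U+2\sqrt\gamma\,a^-$, so

$$\dot G=\sum_i\Big[\frac{\gamma_i\omega_i^2}{T_i}+2\sqrt{\gamma_i}\,a_i^-\mu_i\Big].$$

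Using $a_i^+=a_i^-+\sqrt{\gamma_i}\,\omega_i$ and maximizing over $a^-$, we get

$$\dot G-\sum_i\frac{(a_i^+)^2}{T_i}=\sum_i\Big[2\sqrt{\gamma_i}\,a_i^-\Big(\mu_i-\frac{\omega_i}{T_i}\Big)-\frac{(a_i^-)^2}{T_i}\Big]\le\frac{C(\kappa-1)^2|x|^2}{T_{\max}}.$$

Integrate along a nearly optimal path and apply (5) at its end point. This gives $W\le V+C(\kappa-1)^2/T_{\max}$. Since $1/T_{\max}\le V/h$, (c) follows. ∎

**Remark 1.** With equal temperatures, (4) shows that the cheapest way to gain energy under the feedback $-\nu^\star y$ has $a^-=0$. The least-energy noise that produces such a path has $w_i^2=-\omega_i/\eta_i$, so $y=0$. The gain $\nu^\star$ thus makes the most likely failure a silent one, which explains why communication and nonlinear control cannot improve the exponent.

**Remark 2.** The proportionality assumptions of [3] set $d_i=f_id$, $\sigma_i^2=f_i\sigma_0^2$ and $\eta_i^2=\eta_0^2/f_i$ for ratings $f_i$. They imply equal temperatures. The further conditions of [3] on inertias and droop coefficients are not needed here.

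**Remark 3.** Let $S=\Theta\times\{|\omega_i|\le\omega_{\max}\}$, where $\Theta$ encodes line limits of at most $\pi/2$. With equal temperatures,

$$\mathcal R(S)=\frac1T\min\Big\{\min_{\partial\Theta}U,\ \min_i\tfrac12M_i\omega_{\max}^2\Big\}.$$

When a line limit is binding, inertia does not affect the optimal exponent. When a frequency limit is binding, the exponent is set by the *physical* inertia, and no emulated inertia can raise it.

### C. Weakly Tied Areas

iDroop can also be asymptotically optimal when the temperatures are far apart. Let the buses form two internally connected areas $N_1$ and $N_2$, joined by one line $kl$ of susceptance $\beta$, with $k\in N_1$. We let $\beta\to0$, adjusting the injections so that $\theta^*$ and all other data stay fixed. Let

$$S=\{x:|\theta_{ij}^*+\theta_{ij}|\le\pi/2\ \text{ for all } ij\in E,\quad |\omega_i|\le\omega_{\max}\ \text{ for all }i\}.$$

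Summing over $N_m$, define $\hat d_m=\sum d_i$, $\hat\sigma_m^2=\sum\sigma_i^2$ and $\hat\eta_m^{-2}=\sum\eta_i^{-2}$. Set

$$T_{\rm tie}=\min_{g_1+g_2>0}\ \frac{\sum_{m=1}^2\big[\hat\sigma_m^2g_m^2+\hat\eta_m^2(1-\hat d_mg_m)^2\big]}{2(g_1+g_2)}.\tag{11}$$

At the minimizer, let $u_m=\hat\eta_m^2(1-\hat d_mg_m)$. Stationarity gives $\hat\sigma_m^2g_m=T_{\rm tie}+\hat d_mu_m$, which implies $g_m>0$. We use the gains $\nu_i=u_m/(g_m\eta_i^2)$ for $i\in N_m$.

**Theorem 5 (Weak Tie).** If these gains satisfy $d_i+\nu_i>0$ for all $i$, then both $\mathcal R(S)$ and $\mathcal R_{iD}^\nu(S)$ equal $(1+O(\sqrt\beta))\,h/T_{\rm tie}$.

The hypothesis always holds for two buses. It also holds whenever $\hat\sigma_m^2\ge\hat d_mT_{\rm tie}$ in both areas, since then $\nu_i\ge0$.

*Proof:* Write $T=T_{\rm tie}$, $g=g_1+g_2$, $s_1=1$ and $s_2=-1$. The definitions and stationarity give

$$\sum_{i\in N_m}\gamma_i=\frac1{g_m},\qquad\sum_mg_m^2\sum_{i\in N_m}(\sigma_i^2+\nu_i^2\eta_i^2)=2gT,\qquad u_1+u_2=gT.\tag{12}$$

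Split $U=U_0(\theta)+\beta U_1(\varphi)$, where $\varphi=\theta_{kl}$ ranges over an interval $[\varphi_-,\varphi_+]$ in $S$. For small $\beta$ we have $h=\beta\min_\pm U_1(\varphi_\pm)$. After relabeling the areas, $h=\beta U_1(\varphi_+)$. By Theorems 1 and 3, it suffices to bound $V_\nu$ from below and $W$ from above.

**Bounding $V_\nu$.** Consider a path in $S$ from the origin to $\partial S$. We may assume $A_\nu\le h/T$. With $e=F+\gamma\omega$ we have $\dot H\le\sum_ie_i^2/(4\gamma_i)$, so $H\le C\beta$ along the path. Frequencies and angle differences within each area are therefore $O(\sqrt\beta)$, and the path ends at $\varphi_+$ or $\varphi_-$.

Define

$$\hat\varphi=\sum_ms_mg_m\sum_{i\in N_m}(M_i\omega_i+\gamma_i\theta_i).$$

By (12), $|\hat\varphi-\varphi|\le\Delta:=C\sqrt\beta$ and

$$\dot{\hat\varphi}+g\beta U_1'(\varphi)=\sum_ms_mg_m\sum_{i\in N_m}e_i .$$

By Cauchy–Schwarz and (12), the integrand $L$ of $A_\nu$ satisfies

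$$L\ge\frac{(\dot{\hat\varphi}+g\beta U_1'(\varphi))^2}{4gT}\ge\frac{\beta U_1'(\varphi)\,\dot{\hat\varphi}}T .$$

Suppose the path ends at $\varphi_+$. After the last time at which $\hat\varphi=\Delta$, convexity gives $U_1'(\varphi)\ge U_1'(\hat\varphi-\Delta)\ge0$. Since also $L\ge0$, we get $TL\ge\frac{\mathrm d}{\mathrm dt}\beta U_1(\hat\varphi-\Delta)$ from that time on. Hence $A_\nu\ge\beta U_1(\varphi_+-2\Delta)/T$. The other end is treated in the same way, so $V_\nu\ge(1-C\sqrt\beta)h/T$.

**Bounding $W$.** Let $\lambda(t)$ solve $\dot\lambda=gP$, where $P=\beta U_1'(\lambda)$ and $\lambda(0)>0$ is small. Then $P=O(\beta)$, and $\dot P$ and $\ddot P$ are $O(\beta P)$. For $i\in N_m$, set

$$\varpi_i=\frac{s_mu_m}T,\qquad\hat r_i=\frac{s_m(\sigma_i^2g_m-d_iu_m)}T-\mathbf 1_{i=k}+\mathbf 1_{i=l}.$$

By stationarity, $\hat r$ sums to zero over each area. So $\nabla^2U_0(0)\vartheta^0=\hat r$ has a solution $\vartheta^0$.

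Take the path $(\Pi\vartheta,\dot\vartheta)$ with $\vartheta=\varpi\lambda/g+\vartheta^0P$. By (12), its tie angle is $\lambda+O(P)$. Since $U_0$ is invariant under rotation of either area, for $i\in N_m$ we have

$$\omega_i=\frac{s_mu_m}TP+O(\beta P),\qquad F_i+d_i\omega_i=\frac{s_m\sigma_i^2g_m}TP+O(\beta P).$$

By (11), the integrand of $A_s$ is $(1+O(\beta))\,gP^2/T$. Moreover $gP^2=\frac{\mathrm d}{\mathrm dt}\beta U_1(\lambda)$, and the path reaches $\partial S$ by the time $\lambda=\varphi_++O(\beta)$. Letting $\lambda(0)\to0$ and using Lemma 1 gives $W\le(1+C\beta)h/T$. ∎

## V. Numerical Illustrations

The IEEE 39 bus example of [1] has unequal inertias, but at every bus it uses $d_i=0.1+1/15$, $R_i^r=15$, $\sigma_i=0.1$ and $\eta_i=5$. The temperatures are therefore equal. Theorem 4(a) applies to the lossless nonlinear version of this network, at any operating point with line angles below $\pi/2$. The table evaluates the formulas for these sensors and for more accurate ones.

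| $\eta_i$ | $\nu_i^\star$ | $T$ | $T^{DC}$ | $T^{DC}/T$ |
|---|---|---|---|---|
| 5 | 0.0012 | 0.0299 | 0.260 | 8.68 |
| 0.05 | 1.84 | 0.00460 | 0.0215 | 4.66 |

For every safe set, replacing static droop by a sufficiently slow iDroop multiplies the reliability by at least the last column, up to an arbitrarily small loss. The steady state is unchanged. No other controller with the same sensors and steady state can exceed the limiting exponent $h/T$.

## VI. Concluding Remarks

On lossless networks with small white noise, silent failures limit the reliability that frequency feedback can provide at a given steady state. With equal noise temperatures, the limit is the energy barrier divided by the temperature, and iDroop approaches it with one state per bus and no communication. The decoupling of steady state and dynamic performance proposed in [1] is then optimal at the level of the exponent, for the nonlinear network and among all causal controllers.

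The results do not address prefactors. The limit $\epsilon\to0$ is taken before $\delta\to0$, and how small $\delta$ must be depends on the network and the safe set. For general unequal temperatures the exact value of $\mathcal R(S)$ remains open, and we do not claim that the factor $(1+\kappa)/2$ is sharp. Line losses, voltage dynamics, phase or power measurements, and safe sets that enclose an unstable equilibrium are not covered.
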